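# Long-Run Decentralized Control: Event-Driven Interactions Have Computable Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dec-MDPs with independent rewards, with event-driven interactions, and with state-dependent actions are all NEXP-complete over a finite horizon. We ask whether they remain equally hard when the horizon is removed, and show that they do not. For any number of agents coupled only through event-driven dependencies, the finite-horizon average values converge to the long-run value at an explicit rate, so that value can be computed to any precision. No discounting, ergodicity, or cost of waiting is assumed. For every fixed number $k\ge2$ of dependencies, approximation is NEXP-complete, while exact comparison with a threshold is undecidable. With state-dependent actions, or with one dependency and a random shared state, even approximation is undecidable.

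## 1 Undecidability of long-run planning

We start from the result that usually ends the discussion of undiscounted planning under partial observation. The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words.

**Theorem 1 (Condon and Lipton [1]; Madani, Hanks, and Condon [2]).** No algorithm distinguishes probabilistic automata of value above $2/3$ from those of value below $1/3$.

Consequently, the optimal goal probability and the optimal long-run average reward of a POMDP cannot be approximated. The finite-horizon average values of a POMDP do converge [3], but at no computable rate.

Over a finite horizon, Dec-MDPs are NEXP-complete [4]. Allen and Zilberstein [5] place three restricted models in the same class: reward-independent problems, the event-driven interactions of Becker et al. [6], and the state-dependent actions of Guo and Lesser [7]. One difference between these models plays no role in that classification. An event-driven dependency changes status at most once, whereas an action set can change forever. Does this difference let the event-driven model escape Theorem 1?

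The answer is not immediate. There are finitely many events, but their *times* can carry unboundedly much information, and an agent need not know when a teammate has looked at them. Two events already suffice to encode an infinite tiling problem (Section 4.1). We nevertheless prove that near-optimal policies can finish all their interaction within a computable number of steps.

### 1.1 Known approximable cases

The closest positive results concern a single agent. Chatterjee et al. [8] approximate the long-run value of ergodic unobservable MDPs, whose exact problem is also undecidable. Fijalkow et al. [9] approximate goal probabilities in posterior-deterministic POMDPs, which include multiple-environment MDPs [10] with a prior. Neither condition holds here. Events are irreversible, they occur unobserved, and they are driven by teammates whose policies may have unbounded memory.

For several agents, work on indefinite horizons has minimized the cost or time needed to reach a goal [11, 12], so that delay is penalized. The analyses of event-driven interactions in [5, 6, 13] assume a finite horizon. We know of no earlier approximation algorithm for the undiscounted infinite-horizon value of this model.

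## 2 Event-driven Dec-MDPs and end components

We use the model of [5, §4.2], with $n$ agents and a trivial shared component $S_0$. A deterministic shared component can be copied into the local states. A random one is treated in Section 4.2.

**Definition 1 (Event-Driven Dec-MDP).** Each agent $i$ has a finite local state set $S_i$, an initial state, and a finite action set. There are $k\ge1$ dependencies. Dependency $d$ consists of an *event* $E_d$, which is a set of transitions $(s,a,s')$ of one agent, and a set of state-action pairs of another agent. No pair belongs to two dependencies.

Step $t$ leads from time $t$ to time $t+1$. If $E_d$ first occurs in step $t$, we say that its owner *raises flag $d$* in that step, and set $\tau_d=t+1$. If it never occurs, $\tau_d=\infty$.

Playing a pair of dependency $d$ in step $t$ *reads* that flag, with *answer* $\mathbf 1[\tau_d\le t]$. Other pairs have answer $0$. The next local state is drawn from $P_i(\cdot\mid s,a,\text{answer})$, independently across agents.

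An agent's history consists of its own states, actions, and answers. The team receives the sum of local rewards $R_i(s,a)\in[0,r_i]$, normalized so that $\sum_i r_i\le1$. All data are rational.

**Definition 2 (Values).** Policies may depend on the whole local history and may randomize privately. Let $v_T(\pi)$ be the expected average reward of joint policy $\pi$ over the first $T$ steps. Set
$$v_T=\max_\pi v_T(\pi),\qquad v=\sup_\pi\liminf_{T\to\infty}v_T(\pi).$$

Goal probability is the special case in which reward $1$ is paid only in an absorbing goal state.

Throughout, $m$ is the length of the problem description, $N=\max_i|S_i|$, and $p$ is the least positive transition probability. We put
$$K=(2/p)^N,\qquad L=N^3,\qquad q=p^L,\qquad \Gamma=2^{m^4}.$$
Each of $n$, $2^k$, $N!$, $K$, $L$, and $1/q$ is at most $\Gamma$. Constants in $O(\cdot)$ are absolute, and error parameters lie in $(0,1/2]$.

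### 2.1 Behavior under fixed flags

While the flags are fixed, each agent faces an ordinary MDP. We use its end components [14], restricted to the flags that the agent is prepared to read.

**Definition 3 (Components).** Fix an agent, a vector $b\in\{0,1\}^k$, and a set $D$ of flags, and let answers be given by $b$. A pair is *quiet* if it reads no flag outside $D$ and has no possible transition in an event $E_d$ with $b_d=0$.

An *end component* is a nonempty set of quiet pairs whose states include all their possible successors and whose transition graph is strongly connected. The maximal ones, which have disjoint state sets, are the *$(b,D)$-components*. Their pairs are *$(b,D)$-internal*.

An agent can compute these components from its own flags and the values of the flags in $D$. We need three standard facts about them.

**Lemma 1 (Few Non-Internal Steps).** Start at any moment at which an agent's own flags agree with $b$. Stop after its first step that raises a flag, reads outside $D$, or receives an answer differing from $b$. Under any joint policy, the expected number of its steps that are not $(b,D)$-internal is at most $K$.

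*Proof.* Partition the states into classes: the components, and singletons for the remaining states. We rank the classes $1,2,\dots$ so that each quiet non-internal pair has a possible successor of smaller rank.

This can be done greedily. If the process got stuck, every unranked class would have a quiet non-internal pair with all successors unranked. Take these pairs together with the internal pairs of the unranked classes. A bottom strongly connected part of the resulting graph is a union of classes. It therefore gives an end component containing a non-internal pair, which is impossible.

Give rank $r$ the potential $(2/p)^{N-r}\ge1$, and give the stopped process potential $K$. Internal steps do not lower the potential. Any other step multiplies it by at least $2/p$ with probability at least $p$, and so increases it by at least $1$ in expectation. The potential never exceeds $K$. □

In particular, suppose the flags equal $b$ at the start of some period, and let $D_t$ be the set of flags that the agent has read in the period before time $t$. This set grows at most $k$ times. Counting up to and including the first step in which a flag is raised,
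$$\mathbb E\big[\#\{t:\text{step }t\text{ is not }(b,D_t)\text{-internal}\}\big]\le(k+1)K.\tag{1}$$

If a component has period $e$, number its cyclic classes so that each transition adds $1$ modulo $e$. The *phase* of state $s$ at time $t$ is the class of $s$ minus $t$, modulo $e$. Internal steps preserve the phase, and $e$ divides $N!$.

**Lemma 2 (Steering).** Let $(s,t)$ and $(s',t')$ have the same component and phase, with $t'\ge t+L$. If answers are given by $b$, an agent in $s$ at time $t$ can use internal pairs to be in $s'$ at time $t'$ with probability at least $q$.

*Proof.* On each cyclic class, the $e$-step transition graph is primitive. By Wielandt's theorem [15], a primitive graph on at most $N$ vertices has walks of every length at least $(N-1)^2+1$ between any two vertices. Since $\lfloor L/e\rfloor\ge N^2$, every state of the right phase at time $t'-L$ has a walk of length exactly $L$ to $s'$. Play any internal pairs until then, and attempt that walk. □

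**Lemma 3 (Gain and Bias).** Each component $C$ of agent $i$ has a gain $g(C)\in[0,r_i]$ and a bias $\beta$, with values in $[0,Kr_i]$, such that
$$R_i(s,a)+\mathbb E[\beta(s')\mid s,a]\le g(C)+\beta(s)$$
for all its pairs. Equality holds for at least one pair at each state.

*Proof.* This is the average-reward optimality equation of a communicating MDP [16, Chs. 8–9], apart from the range of $\beta$. Any state $s'$ of $C$ can be reached from any other state $s$ in expected time at most $Np^{-N}\le K$. Summing the inequality along the way gives $\beta(s')-\beta(s)\le Kr_i$. Shift $\beta$ to have minimum $0$. □

## 3 An effective horizon

We now state our main result.

**Theorem 2 (Effective Horizon).** There is an absolute integer constant $c$ with the following property. For any event-driven Dec-MDP and any $\varepsilon$, let
$$T_0(\varepsilon)=\lceil\Gamma/\varepsilon\rceil^{(2k)^{ck}}.$$
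Then $|v_T-v|\le\varepsilon$ for every $T\ge T_0(\varepsilon)$. Moreover, a single deterministic finite-memory joint policy $\pi$ has $v_T(\pi)\ge v-\varepsilon$ for all such $T$.

The proof has three stages. We first replace average reward by a terminal payoff, collected after a finite but unbounded number of steps. We then show that the agents lose little if flags may be raised only in a small set of steps. Finally, we shorten the gaps between those steps.

### 3.1 Retirement

**Definition 4 (Retirement Problem).** The agents act for $H$ steps, and then each makes a *declaration*: a set $D_i$ of flags, and a claimed value for each. Let $b$ be the flag vector at time $H$. A declaration is *valid* if its claims agree with $b$ and the agent's state lies in a $(b,D_i)$-component $C_i$. The payoff is $\sum_i g(C_i)$ if all declarations are valid, and $0$ otherwise. Let $u_H$ be the optimal expected payoff, and $u=\sup_H u_H$.

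**Proposition 1.**

(a) For each $H$, some deterministic finite-memory policy has $v_T(\pi)\ge u_H-(H+K)/T$ for all $T\ge H$.

(b) We have $v_T\le u+\varepsilon$ for all $T\ge(\Gamma/\varepsilon)^{O(1)}$.

Hence $v=u$.

*Proof.* (a) Follow an optimal deterministic policy of the retirement problem. Afterwards, each agent plays the equality pairs of Lemma 3 in the component given by its declaration, acting arbitrarily where this is undefined. If all declarations are valid, no further flag is raised. The next $T-H$ steps then earn at least $(T-H)\sum_i g(C_i)-K$ in expectation.

(b) Fix a policy. Cut the $T$ steps into $w=\lceil2k/\varepsilon\rceil$ windows of length at most $T/w+1$. Call step $t$ *calm* if the flags at time $t$ equal their vector $b$ at the start of the window. The other steps lie in at most $k$ windows, so they earn at most $\varepsilon T/2+k$.

Within a window, let $D^i_t$ be the flags read so far by agent $i$. Let $G_t$ be the payoff of retiring at time $t$ with these sets and the latest answers. Then $\mathbb E G_t\le u$.

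Let $g^i_t$ and $\beta^i_t$ be the gain and bias at the agent's state for $(b,D^i_t)$, both $0$ outside components. Let $I^i_t$ indicate that its step is not internal. At a calm step, conditional on the past and the current actions,
$$R^i_t\le g^i_t+\beta^i_t-\mathbb E\beta^i_{t+1}+(K+1)I^i_t,\qquad \sum_i g^i_t\le G_t+\sum_i I^i_t.$$

The calm steps form an initial segment of the window, so the biases telescope. By (1), their expected reward is at most $u$ times the window length, plus $K+n(K+2)(k+1)K$. Thus
$$Tv_T\le Tu+\varepsilon T/2+k+O(wnkK^2),$$
which proves (b). □

### 3.2 Restricting when one agent raises a flag

Fix $H$. The *record* $\tau|t$ is the vector $\tau$ with all entries above $t$ replaced by $\infty$. A *payoff* now means any function, with values in $[0,1]$, of $\tau|H$, the final states, and the declarations.

For an agent $i$, a record $y$, and a set $X$ of steps, let $\mathrm{Bad}(i,y,X)$ be the event that agent $i$ raises a flag in some step $t\notin X$ with $\tau|t=y$.

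**Proposition 2.** Given a payoff $G$, a joint policy $\pi$, an agent $i$, a record $y$, and $\delta$, there are a joint policy $\pi'$ and a set $X$ of at most $(\Gamma/\delta)^{O(k^2)}$ steps such that
$$\mathbb E_{\pi'}\big[G\cdot\mathbf 1[\neg\mathrm{Bad}(i,y,X)]\big]\ge\mathbb E_\pi G-3\delta.$$

The bound does not depend on $H$. The idea is to let the agent leave a component only when leaving is noticeably better than staying. There cannot be many such steps, because an agent that stays can steer toward the later ones.

The difficulty is that steering may read flags, and an unexpected answer may throw the agent out of its component. So we steer only through flags that were read recently. The meaning of "recently" must depend on how many flags are involved, which leads to a hierarchy of time scales.

*Proof.* We change only the policy of agent $i$.

**Regular Histories.** Collect all randomness of the other agents, including their transitions, into a seed $\omega$ with law $\mu$. Their behavior is a causal function of $\omega$ and the flags of agent $i$.

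Let $F$ be the set of flags they own. For $d\in F$, let $\sigma_d(\omega)$ be the time at which $d$ goes up when agent $i$'s flags go up as in $y$. We set $\sigma_d=\infty$ if this does not happen by time $H$.

Let $t_0$ be the largest finite entry of $y$, or $0$ if there is none. Set $b_d=\mathbf 1[y_d<\infty]$. For $t\ge t_0$, let $\Omega_t$ be the set of seeds for which $\sigma|t$ agrees with $y$ on $F$. These sets decrease with $t$, and $\tau|t=y$ implies $\omega\in\Omega_t$.

Let $t^*$ be the last $t\in[t_0,H)$ with $\mu(\Omega_t)\ge\delta$. If there is none, $\pi'=\pi$ and $X=\emptyset$ suffice.

A history $h$ of agent $i$ at time $t$ is *regular* if:

- $t_0\le t\le t^*$;
- its own flags have gone up exactly as in $y$;
- all its answers are those that $y$ would give.

Let $\mathrm{lo}_d(h)$ be the last step in which it read $d$ as $0$, or $-1$ if there is none. Let $\mathrm{hi}_d(h)$ be the first step in which it read $d$ as $1$, or $\infty$ if there is none.

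Given $\omega$, the probability of $h$ is a product of the agent's own action and transition probabilities, times the indicator that the answers fit $\omega$. The posterior after a regular $h$ is therefore $\mu$ conditioned on
$$B(h)=\{\omega:\ \mathrm{lo}_d(h)<\sigma_d(\omega)\le\mathrm{hi}_d(h)\text{ for all }d\in F\}.\tag{2}$$
Since $B(h)\supseteq\Omega_t$, we have $\mu(B(h))\ge\delta$.

**Time Scales.** A seed is *unsteady* on an interval $I$ if some $\sigma_d$ lies in $I\setminus\{\min I\}$. For any $\rho>0$, at most $k/\rho$ cuts divide $\{0,\dots,H\}$ into intervals on each of which the seed is unsteady with probability at most $\rho$. Indeed, start a new interval as soon as the expected number of flags gone up since the previous start exceeds $\rho$.

We define successively finer partitions $Z_{k+1},Z_k,\dots,Z_0$ into intervals, called *cells*. Let $z_\ell$ be the number of cells of $Z_\ell$. The partition $Z_{k+1}$ consists of $[t_0,H]$ and, if nonempty, $[0,t_0)$. For $\ell=k,\dots,0$, set
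$$\lambda_\ell=\frac{\delta}{(k+1)Kz_{\ell+1}},\qquad \rho_\ell=\frac{\delta\lambda_\ell}{12k},$$
and obtain $Z_\ell$ from $Z_{\ell+1}$ by adding the cuts for $\rho_\ell$. Each level multiplies the number of cells by at most $(\Gamma/\delta)^{O(1)}$. So all $z_\ell$ and $1/\lambda_\ell$ are at most $(\Gamma/\delta)^{O(k)}$.

A set $D\subseteq F$ is *fresh* at a history if each of its flags has already been read in the current cell of $Z_{|D|}$. The empty set is fresh. Larger sets use coarser cells, so a union of fresh sets is fresh. Let $D(h)$ be the largest fresh set, and call $\ell(h)=|D(h)|$ the *level* of $h$. We use two properties.

- **(F1)** Freshness of sets of size at least $\ell$ depends only on the $Z_\ell$-cells of the current time and of the last read of each flag.
- **(F2)** The set $D(h)$ does not change while time stays in the same cell of $Z_{\ell(h)}$ and only flags of $D(h)$ are read.

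Property (F1) holds because the partitions are nested. For (F2), the set remains fresh, and by (F1) no larger set becomes fresh.

At a regular history $h$, we call a step *internal* if its pair is $(b,D(h))$-internal, and *external* otherwise. An external step is a *departure* if the current state lies in a $(b,D(h))$-component.

**Counting External Steps.** We claim that, under any policy of agent $i$,
$$\mathbb E[\#\text{ external steps of level }\ell]\le Kz_{\ell+1}.\tag{3}$$
Fix a cell $J$ of $Z_{\ell+1}$. Consider the first regular history of level $\ell$ in $J$, and let $D$ be its largest fresh set.

At any later regular history of level $\ell$ in $J$, no flag outside $D$ has been read in $J$. Otherwise that flag together with $D$ would form a fresh set of size $\ell+1$. The largest fresh set is therefore still $D$. By regularity, the agent has in the meantime raised no flag and received no answer differing from $b$.

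Thus all external steps of level $\ell$ in $J$ are counted by one application of Lemma 1. Summing over $J$ gives (3).

**The New Policy.** We construct a set $X_0$ of steps and a value function $V$ together, by backward induction over the histories of agent $i$.

At time $H$, $V$ is the conditional expected payoff of the best declaration. At time $t<H$, let $Q(h,a)$ be the conditional expectation of $V$ after action $a$. Put $t$ into $X_0$ if some regular history $h$ at time $t$ has its state in a $(b,D(h))$-component and satisfies
$$\max_a Q(h,a)>\lambda_{\ell(h)}+\max_{a\text{ internal}}Q(h,a).\tag{4}$$
Choose one such $h$ as the *witness* for $t$.

Every action is *permitted* except a departure in a step outside $X_0$. Let $V(h)$ be the maximum of $Q(h,a)$ over permitted actions. Then $V$ is the optimal value among policies that use only permitted actions. Let agent $i$ attain it in $\pi'$.

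By construction, $Q(h,a)\le V(h)+\lambda_{\ell(h)}$ for departures, and $Q(h,a)\le V(h)$ for all other actions. Summing along a run of $\pi$ and using (3),
$$\mathbb E_\pi G\le\mathbb E_{\pi'}G+\sum_{\ell=0}^k\lambda_\ell Kz_{\ell+1}=\mathbb E_{\pi'}G+\delta.\tag{5}$$

**Types of Histories.** The *type* of a regular history $h$ of level $\ell$ consists of:

- the set $D(h)$, the current state, and the current time modulo $N!$;
- the $Z_\ell$-cell of the current time;
- for each $d\in F$, the $Z_\ell$-cells of $\mathrm{lo}_d$, of $\mathrm{hi}_d$, and of the last read of $d$, where these reads exist.

There are at most $2^kN\cdot N!\,(z_0+1)^{3k+1}$ types. We claim that regular histories $h,h'$ of the same type and at the same time satisfy
$$|V(h)-V(h')|\le2k\rho_\ell/\delta.\tag{6}$$

Append the same continuation to both. The results are both regular or both irregular. They also have the same largest fresh set. In the current $Z_\ell$-cell, that set contains $D(h)$, so (F1) applies. In a later $Z_\ell$-cell, (F1) handles sets of size at least $\ell$, and freshness of smaller sets depends only on the continuation. Hence the same continuation policies are permitted after $h$ and $h'$.

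For a fixed seed, such a policy has the same expected payoff after both histories. By (2), a seed in $B(h)\triangle B(h')$ is unsteady on one of at most $2k$ cells of $Z_\ell$. The two posteriors are thus within total variation distance $2k\rho_\ell/\delta$, which proves (6).

**Counting Witnesses.** Let $h_1,\dots,h_M$ be witnesses of one type, at increasing times $t_1,\dots,t_M$ that are at least $L$ apart. Write $s,D,\ell,I$ for their common state, largest fresh set, level, and current $Z_\ell$-cell. Let $C$ be the $(b,D)$-component of $s$, and set $r=\lceil q^{-1}\ln(4/\lambda_\ell)\rceil$.

For $j\le M-r$, consider the following continuation from $h_j$. Using pairs of $C$, steer toward $s$ at time $t_{j+1}$. After a failure, try $t_{j+2}$, and so on up to $t_{j+r}$. All these targets have the same phase, so Lemma 2 applies. Switch to an optimal permitted policy at the first success, the first answer differing from $b$, or the last failure.

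Every flag that this steering reads was already read in $I$. The answer then agreed with $b$, because $\min I\ge t_0$. So all answers during the steering agree with $b$ unless the seed is unsteady on $I$, which has posterior probability at most $\rho_\ell/\delta$.

While the answers agree, the history stays regular, and by (F2) every step is internal and hence permitted. None of the cells listed in the type changes. A success at time $t_{j'}$ therefore produces a history of the same type as $h_{j'}$. Using (6),
$$\max_{a\text{ internal}}Q(h_j,a)\ \ge\min_{j<j'\le j+r}V(h_{j'})-\frac{(2k+1)\rho_\ell}{\delta}-(1-q)^r\ \ge\min_{j<j'\le j+r}V(h_{j'})-\frac{\lambda_\ell}{2}.$$

All actions are permitted at $h_j$, since $t_j\in X_0$. So (4) gives some $j'\in(j,j+r]$ with $V(h_{j'})<V(h_j)-\lambda_\ell/2$. As $V$ takes values in $[0,1]$, iterating this gives $M\le r(2/\lambda_\ell+1)$.

Dropping the spacing requirement costs a factor of $L$. Summing over types,
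$$|X_0|\le(\Gamma/\delta)^{O(k^2)}.$$

**The Set $X$.** Let $X_1$ consist of $X_0$ and the first times of all $Z_0$-cells. Let $W=\lceil(k+1)Kz_0/\delta\rceil$, and let $X$ be the set of steps in $X_1+\{0,\dots,W\}$. This set has the required size.

Suppose that, under $\pi'$, the agent raises a flag in a step $t$ with $\tau|t=y$. The case $t>t^*$ requires $\omega\in\Omega_{t^*+1}$, and has probability below $\delta$.

Otherwise the history is regular and the answer agrees with $b$, so step $t$ is external. Let $t'\ge t_0$ begin the maximal run of consecutive external steps ending at $t$. If $t'$ does not start a $Z_0$-cell, then step $t'-1$ was internal. By (F2), step $t'$ is then a departure, so $t'\in X_0$.

In either case $t'\in X_1$. Hence $t\in X$ unless there are more than $W$ external steps, which has probability at most $\delta$ by (3) and Markov's inequality. So $\mathrm{Bad}(i,y,X)$ has probability at most $2\delta$ under $\pi'$, and (5) completes the proof. □

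### 3.3 Restricting all agents

Changing one agent's policy can alter when the others raise their flags. To preserve earlier restrictions, we build each of them into the payoff.

Let $G^{\mathrm{ret}}$ be the retirement payoff. Let $\mathcal A_X$ be the event that flags are raised only in steps of $X$.

**Proposition 3.** For every $H$ and $\varepsilon$, there are a joint policy $\pi$ and a set $X$ of at most $(\Gamma/\varepsilon)^{(2k)^{O(k)}}$ steps such that $\mathbb E_\pi[G^{\mathrm{ret}}\mathbf 1_{\mathcal A_X}]\ge u_H-\varepsilon$.

*Proof.* Begin with an optimal policy, $G=G^{\mathrm{ret}}$, and $Y_0=\{(\infty,\dots,\infty)\}$.

In stage $j=0,\dots,k-1$, apply Proposition 2 in turn to each agent $i$ and each $y\in Y_j$, with $\delta=\varepsilon/(3kn|Y_j|)$. After each application, adopt the new policy and multiply $G$ by the indicator that the bad event does not occur. That event is determined by $\tau|H$, so the product is again a payoff.

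Let $X^j$ be the union of the sets obtained in stage $j$. Let $Y_{j+1}$ contain $Y_j$ and every record obtained from a member of $Y_j$ by changing some infinite entries to a common value $t+1$, with $t\in X^j$.

The total loss is at most $\varepsilon$. On a run avoiding all the bad events, induction shows that the record after $j$ changes lies in $Y_j$, and that its next change occurs in a step of $X^j$. The record changes at most $k$ times, so we may take $X=\bigcup_jX^j$.

Finally, both $|X^j|$ and $|Y_{j+1}|$ are at most $(\Gamma|Y_j|/\varepsilon)^{O(k^2)}$. Iterating $k$ times gives the size bound. □

### 3.4 Shortening the gaps

**Proposition 4.** For any joint policy $\pi$ of horizon $H$, any set $X$ of steps, and any $\varepsilon$, there is $H'\le((|X|+1)\Gamma/\varepsilon)^{O(1)}$ with
$$u_{H'}\ge\mathbb E_\pi[G^{\mathrm{ret}}\mathbf 1_{\mathcal A_X}]-\varepsilon.$$

*Proof.* The steps outside $X$ form at most $|X|+1$ intervals, which we call *gaps*. Put
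$$\gamma=\frac{\varepsilon}{n(|X|+1)},\qquad M=\left\lceil\frac{(k+1)K+1}{q\gamma}\right\rceil,\qquad \Lambda=M(L+N!).$$
Shorten each gap of length at least $\Lambda+N!$ by a multiple of $N!$, to a length in $[\Lambda,\Lambda+N!)$. This defines $H'$.

Each agent keeps a *virtual* history on the original time axis and supplies it to $\pi_i$. Outside the shortened gaps, real and virtual steps coincide. Within them, the agent simulates the steps whose law it knows and really performs the others.

**The Procedure in a Gap.** We describe one agent, supposing that the flags stay at their initial vector $b$. Let $D$ be the set of flags read so far by its virtual history in this gap. Components and internal pairs refer to $(b,D)$. The first virtual read of each flag is not internal and will be performed for real, so the agent knows $b$ on $D$.

Label real time so that the real and virtual gaps end together. Between trials, the real time $t_r$ and virtual time $t_v$ satisfy $t_v\le t_r$, and at least one of the following holds:

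- the two states are equal, and $t_v\equiv t_r\pmod{N!}$;
- the two states, at their respective times, have the same component and phase.

The first alternative holds initially.

A *trial* begins by extending the virtual history without acting, unless a pair is already pending. The agent samples actions from $\pi_i$ and successors from the known transition law, for as long as the pairs are internal and $t_v<t_r+L$. A sampled pair that is not internal becomes *pending*. There are then three cases.

1. No pair is pending, so $t_v=t_r+L$. Steer toward the virtual state at time $t_v$. On success the two processes have *met*, and the agent follows $\pi_i$ for the rest of the gap.
2. A pair $(s,a)$ is pending, and $s$ lies in a component. Steer toward $s$ at the first time that is at least $t_r+L$ and congruent to $t_v$ modulo $N!$. On success, play $a$ and append the real answer and successor to the virtual history. On failure, the pair stays pending.
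3. A pair $(s,a)$ is pending, and $s$ lies in no component. By the invariant, the real state is $s$. Play $a$ at once and append the outcome. This counts as a success.

Each case preserves the invariant and takes at most $L+N!$ real steps. Trials end when the processes meet or the virtual history raises a flag. If neither has happened after $M$ trials, the agent *gives up* and acts arbitrarily. The shortened gap has room for $M$ trials.

**Correctness.** Each virtual step is drawn from the correct conditional law with fresh randomness. The virtual history is therefore an initial part of a run of $\pi_i$ under $b$. Steering uses only internal pairs and raises no flag.

By (1), the expected number of successful trials is at most $(k+1)K+1$. By Lemma 2, each trial succeeds with conditional probability at least $q$. The expected number of trials is thus at most $((k+1)K+1)/q$, and the agent gives up with probability at most $\gamma$.

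Now couple the new policy with $\pi$, using the same random draws for corresponding virtual and original steps. If the original run raises no flag in a gap, then it consists there of the agents' separate runs under $b$. The procedures reproduce these runs unless one of them gives up.

By a union bound over agents and gaps, the final flags, states, and declarations agree on $\mathcal A_X$, outside an event of probability at most $\varepsilon$. The payoff $G^{\mathrm{ret}}$ depends on nothing else. □

*Proof of Theorem 2.* Choose $H$ with $u_H\ge u-\varepsilon/4$. Propositions 3 and 4, each with error $\varepsilon/4$, give $H'\le(\Gamma/\varepsilon)^{(2k)^{O(k)}}$ with $u_{H'}\ge u-3\varepsilon/4$.

By Proposition 1(a), one deterministic finite-memory policy earns at least $u-\varepsilon$ for every $T\ge4(H'+K)/\varepsilon$. Proposition 1(b) gives the matching upper bound on $v_T$, and $u=v$. □

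## 4 Complexity of the long-run problems

In the *approximation problem*, we are given a Dec-MDP and rationals $\theta,\varepsilon$ in binary, and must distinguish $v\ge\theta$ from $v\le\theta-\varepsilon$. The *exact problem* asks whether $v\ge\theta$.

### 4.1 Event-driven interactions

**Theorem 3.** For event-driven Dec-MDPs with any number of agents:

(a) The approximation problem is in 2-NEXP. For every fixed $k\ge2$, it is NEXP-complete.

(b) The exact problem is complete for the co-recursively enumerable sets, and so is undecidable.

Both lower bounds hold with two agents and two dependencies that point in the same direction.

*Proof of Upper Bounds.* For (a), take $T=T_0(\varepsilon/3)$ and test whether $v_T\ge\theta-\varepsilon/2$. To do so, we augment local states with the history of the dependencies, following Becker et al. [6].

The argument for (2) applies to any history. It shows that an agent's posterior depends only on its own flag times and the numbers $\mathrm{lo}_d,\mathrm{hi}_d$. By backward induction, some best response depends only on these, the time, and the local state. Replacing the policies one at a time gives an optimal joint policy of this form.

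At most $2k$ agents take part in dependencies. Their augmented joint process has at most $N^{2k}(T+2)^{3k}$ states, and the other agents are separate MDPs. We can therefore guess a policy and evaluate it exactly in time $T^{O(k)}$. This is singly exponential for fixed $k$, and doubly exponential in general.

For (b), if $v<\theta$, then a sufficiently accurate approximation certifies it. □

For the lower bounds, we follow Bernstein et al. [4] in having two agents answer questions about one tiling. Here the positions are unbounded and are encoded by overlapping time intervals, in the spirit of undecidability proofs for distributed synthesis [17].

*Proof of Lower Bounds.* A tile system has a finite set of tiles, an origin tile, and compatibility relations $\mathcal H,\mathcal V$. A tiling $f$ places the origin tile at $(0,0)$ and satisfies
$$(f(x,y),f(x+1,y))\in\mathcal H,\qquad (f(x,y),f(x,y+1))\in\mathcal V.$$

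We use the standard polynomial-time encoding of a nondeterministic Turing machine and an input $w$ as a tile system [18]. If some run is infinite, the quadrant can be tiled. If all runs halt within $B\ge|w|$ steps, a square of side $O(B)$ cannot be tiled.

**Frames.** Time is divided into frames numbered from $0$. A frame consists of a *toss* step, a *choice* step, one *message* step for each pair of a tile and a bit, and a *closing* step. Coins are part of the local transitions and show heads with probability $\zeta$. Actions matter only where stated.

**The Sender.** It tosses once per frame until it gets heads, in frame $x$. It raises flag 1 in the closing step of that frame.

From frame $x+2$ on, it tosses again until it gets heads, in frame $x+2+y$. It then chooses a tile $\kappa$, which is forced to be the origin tile if $x=y=0$. It raises flag 2 in that frame's message step for $(\kappa,\,x\bmod2)$, and idles afterwards.

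**The Receiver.** It tosses until it gets heads, in frame $x'$. It reads flag 1 in the choice step of frame $x'$, and again in the toss step of frame $x'+2$. The answers are $0$ and then $1$ exactly when $x\in\{x',x'+1\}$. For any other answers, it accepts.

Otherwise, in the choice step of each frame $x'+2+j$, it picks two tiles $\alpha_j,\alpha'_j$. It rejects unless $(\alpha_j,\alpha'_j)\in\mathcal H$ and, for $j\ge1$, $(\alpha_{j-1},\alpha_j)\in\mathcal V$.

It reads flag 2 in the step after each message step, and so learns $(\kappa,\,x\bmod2)$ when that flag goes up. If $x$ and $x'$ have equal parity, it accepts when $\kappa=\alpha_j$. If their parities differ, it accepts when $\kappa=\alpha'_{j-1}$. In the remaining cases it rejects.

Acceptance and rejection are absorbing. The receiver earns $1$ per step after accepting, and all other rewards are $0$. Each local state holds a position in the frame, at most four tiles, and constantly many bits, so the construction has polynomial size. Each event occurs at most once.

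**Correctness of the Reduction.** The long-run reward equals the acceptance probability. Given a tiling $f$ of the quadrant, the choices
$$\kappa=f(x,y),\qquad \alpha_j=f(x',j),\qquad \alpha'_j=f(x'+1,j)$$
lead to acceptance almost surely. So $v=1$.

Conversely, fix a deterministic joint policy. The sender's tile is a function $f(x,y)$, and the receiver's tiles are functions of $(x',j)$. Suppose that no outcome $(x,y,x')$ with all entries below $\nu$ leads to rejection.

The outcome $(x',j,x')$ forces $\alpha_j=f(x',j)$, and forces the compatibility tests through index $j$ to pass. The outcome $(x'+1,j,x')$ forces $\alpha'_j=f(x'+1,j)$. Hence $f$ tiles the square of side $\nu$.

Randomized policies are mixtures of deterministic ones. So if that square cannot be tiled,
$$v\le1-\zeta^3(1-\zeta)^{3\nu}.$$

With $\zeta=1/2$ and a deterministic machine, $v\ge1$ holds exactly when the machine does not halt. This proves the lower bound in (b).

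For (a), take a NEXP machine, modified to loop forever on acceptance and to halt otherwise. Choose an exponential $\nu$ such that rejected inputs leave the square of side $\nu$ untileable, and set $\zeta=1/(2\nu)$. Accepted inputs give $v=1$, and rejected inputs give $v\le1-1/(64\nu^3)$. All these numbers have polynomially many bits. □

When $k$ is part of the input, Theorem 3 leaves a gap between NEXP and 2-NEXP. We do not know whether the doubly exponential dependence on $k$ in Theorem 2 is necessary.

### 4.2 State-dependent actions and random shared states

In the model with state-dependent actions [5, §4.3], local transitions and rewards are independent, but each agent's available actions depend on the global state. In the event-driven model with a nontrivial $S_0$, an uncontrolled shared state is seen by all agents and may affect their transitions. Theorem 2 extends to neither.

**Theorem 4.** No algorithm distinguishes $v>2/3$ from $v<1/3$ for two-agent, locally fully observable, reward-independent Dec-MDPs of either of the following kinds:

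(a) those with state-dependent actions and no shared state;

(b) those with one event-driven dependency and an i.i.d. shared state.

*Proof.* Both reductions are from Theorem 1. Agent 1 holds the state of a probabilistic automaton over an alphabet $\Sigma$. When told to stop, it enters an absorbing state that pays $1$ per step if the automaton was in an accepting state, and $0$ otherwise. There are no other rewards.

(a) Agent 2 always has the actions $\Sigma\cup\{\mathit{stop}\}$, and its local state is its last action. The only action available to agent 1 is the one named by that state, with a no-op at time $0$. A letter advances the automaton. Agent 2 observes nothing about agent 1, so $v$ is the value of the automaton.

(b) The shared state is uniform on $\Sigma\cup\{\#\}$ at each step. A letter advances the automaton, and $\#$ resets it to its initial state. Agent 2 may wait or raise the flag. Agent 1 reads the flag at every step and stops when it is up.

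Agent 2 sees only the shared sequence. Conditional on that sequence and on when it raises the flag, the expected long-run reward is the acceptance probability of the word since the last reset. So $v$ is at most the value of the automaton.

For any word $w$, the block $\#w$ almost surely appears, and agent 2 can raise the flag as that block ends. Hence $v$ equals the value of the automaton. □

The three models that share one finite-horizon complexity in [5] therefore separate in the long run. In the absence of a random shared state, the event-driven model is the only one of them whose value is computable.

## References

[1] Anne Condon and Richard J. Lipton. On the complexity of space bounded interactive proofs. In *Proceedings of the 30th Symposium on Foundations of Computer Science*, 1989.

[2] Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

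[3] Dinah Rosenberg, Eilon Solan, and Nicolas Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4), 2002.

[4] Daniel S. Bernstein, Robert Givan, Neil Immerman, and Shlomo Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[5] Martin Allen and Shlomo Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009. Section numbers refer to the supplemental materials.

[6] Raphen Becker, Shlomo Zilberstein, and Victor Lesser. Decentralized Markov decision processes with event-driven interactions. In *Proceedings of the Third International Joint Conference on Autonomous Agents and Multi-Agent Systems*, pages 302–309, 2004.

[7] AnYuan Guo and Victor Lesser. Planning for weakly-coupled partially observable stochastic games. In *Proceedings of the 19th International Joint Conference on Artificial Intelligence*, pages 1715–1716, 2005.

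[8] Krishnendu Chatterjee, David Lurie, Raimundo Saona, and Bruno Ziliotto. Ergodic unobservable MDPs: Decidability of approximation. arXiv:2405.12583, 2024.

[9] Nathanaël Fijalkow, Arka Ghosh, Roman Kniazev, Guillermo A. Pérez, and Pierre Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[10] Jean-François Raskin and Ocan Sankur. Multiple-environment Markov decision processes. In *Proceedings of the 34th Conference on Foundations of Software Technology and Theoretical Computer Science*, 2014.

[11] Krishnendu Chatterjee and Martin Chmelík. Indefinite-horizon reachability in Goal-DEC-POMDPs. In *Proceedings of the 26th International Conference on Automated Planning and Scheduling*, 2016.

[12] Martin Jonáš, Antonín Kučera, Vojtěch Kůr, Jan Mačák, and Vojtěch Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056, 2026.

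[13] Frans A. Oliehoek, Stefan Witwicki, and Leslie P. Kaelbling. A sufficient statistic for influence in structured multiagent environments. *Journal of Artificial Intelligence Research*, 70, 2021.

[14] Luca de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[15] Helmut Wielandt. Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift*, 52:642–648, 1950.

[16] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] Amir Pnueli and Roni Rosner. Distributed reactive systems are hard to synthesize. In *Proceedings of the 31st Symposium on Foundations of Computer Science*, 1990.

[18] Peter van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.
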